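\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\title{Row-column factorial designs on irregular layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{row-column factorial design} assigns the treatments of a full factorial to plots classified by two blocking factors. It is \emph{regular} if every factor takes each of its levels equally often in every row and column. We study existence when the plots need not form a rectangle, so that cells may be empty and blocks may have unequal sizes.

Formally, a \emph{layout} is a bipartite multigraph whose $N$ edges are the plots; let $\delta$ be its minimum degree. The factors have $q_0,\dots,q_{k-1}$ levels, with a fixed least common multiple $Q$; the number of factors is unrestricted. Suppose that $N$ is large, no cell has two plots and $\delta\ge N^{1/2-\gamma}$, where $\gamma=\gamma(Q)>0$. We show that a regular design exists if and only if (a) $Q$ divides the size of each row and column; (b) $\lambda=N/\prod q_j$ is an integer; and (c) no $\lambda+1$ plots are pairwise forced by cuts of size two to receive the same treatment.

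For an arbitrary layout, (a) and (b) suffice once the edge-connectivity is at least $C(Q)(\log N/\log\delta)^4$. The exponent $4$ cannot be replaced by any number less than $1/2$. In particular, no fixed edge-connectivity suffices for all layouts, even when every factor has two levels.
\end{abstract}

{\bf Keywords}: Row-column factorial design, empty cells, mixed levels, frequency rectangle, balanced edge-colouring, edge-connectivity.

\section{Introduction}

Throughout, $[q]$ stands for $\{0,1,\dots,q-1\}$ and logarithms are natural. Suppose that three drugs, each at three doses, are to be tested on $27$ animals from six herds and nine age groups. The experimenter must take the animals that are available, so many combinations of herd and age do not occur. One possible design is the following.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccccccc}
000&001&--&121&122&--&212&210&--\\
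--&--&002&--&--&120&--&--&211\\
222&--&221&010&011&--&--&102&100\\
--&220&--&--&--&012&101&--&--\\
111&112&--&--&200&201&020&--&022\\
--&--&110&202&--&--&--&021&--
\end{tabular}
\caption{A single replicate of the $3^3$ factorial on an irregular layout.}
\end{table}

Every vector of $[3]^3$ is used once, and in each row and column every drug is given at its three doses equally often. Thus the main effects are orthogonal to one another, to all interactions between the drugs, and to both blocking factors. We ask which patterns of plots allow this.

Formally, a \emph{layout} is a bipartite multigraph $G$ without isolated vertices. The vertices on its two sides are the \emph{rows} and \emph{columns}, and its edges are the \emph{plots}. Any pair of blocking factors can be described in this way. We write $N$ for the number of plots and $\delta$ for the minimum degree, that is, the smallest block size. The layout is \emph{simple} if no cell contains two plots.

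Let $q_0,\dots,q_{k-1}\ge2$, and put
\[
\Gamma=[q_0]\times\dots\times[q_{k-1}],\qquad P=|\Gamma|,\qquad Q=\operatorname{lcm}(q_0,\dots,q_{k-1}).
\]
A multi-set of elements of $\Gamma$ is \emph{balanced} if, for each $j$, all elements of $[q_j]$ occur equally often in position $j$. A labelling $E(G)\to\Gamma$ is \emph{balanced} if the labels at each vertex form a balanced multi-set. A \emph{regular design} on $G$ is a balanced labelling whose multi-set of labels is $\lambda\times\Gamma$, meaning $\lambda$ copies of each element of $\Gamma$. Clearly $Q$ must divide every degree and $\lambda=N/P$ must be an integer. When these two conditions hold we call $G$ \emph{admissible}.

We first review what is known. For a single factor, every admissible layout has a regular design. This is a form of K\"onig's edge-colouring theorem \cite{Kon,dW}. For several factors, the existence theorems concern complete rectangles. Godolphin \cite{God} treated two-level factors in rectangles whose sides are powers of $2$, and Rahim and Cavenagh then settled all rectangles when the factors have equal numbers of levels.

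\begin{theorem}[\cite{RC1}]\label{thm:RC}
Let $\Gamma=[q]^k$ and $m\le n$. An admissible layout $K_{m,n}$ has a regular design, except when $(k,q,m,n)=(2,6,6,6)$, or when $k=q=m=2$ and $n\equiv2\pmod 4$.
\end{theorem}

Later work on rectangles also protects interactions from confounding \cite{RC2,ZPS}, or allows several plots in each cell \cite{Dat}. These constructions use linear algebra and products, and so depend on the shape of the rectangle. Row-column designs with empty cells have been studied for unstructured treatments on specially chosen patterns; see for example \cite{SB}. Orthogonal factorizations of general graphs are surveyed in \cite{AHL}.

An irregular layout has an obstruction besides divisibility. For a set $U$ of vertices, let $\partial U$ be the set of edges with exactly one end in $U$. Two distinct plots $e,e'$ are \emph{tied} if $\partial U=\{e,e'\}$ for some $U$ containing the row of $e$ and the column of $e'$. We will see that tied plots always receive the same treatment. Our first main result is that for large, fairly dense layouts this is the only further obstruction.

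\begin{theorem}\label{thm:dense}
Let $\gamma=1/(40Q\log Q)$. There is an $N_0=N_0(Q)$ such that the following holds. A simple layout with $N\ge N_0$ and $\delta\ge N^{1/2-\gamma}$ has a regular design if and only if it is admissible and no $\lambda+1$ of its plots are pairwise tied.
\end{theorem}

For large $n$, this covers every set of cells in an $n\times n$ array with at least $n^{1-2\gamma}$ cells in each row and column. The bound $N_0$ does not depend on $k$, so single replicates are included.

\begin{corollary}\label{cor:half}
Let $n$ be sufficiently large in terms of $Q$. Every admissible set of cells in an $n\times n$ array which contains more than half of each row and column has a regular design. For $Q=2$, exactly half is not enough.
\end{corollary}

Our second main result allows sparse layouts and repeated cells.

\begin{theorem}\label{thm:sparse}
There is a $C=C(Q)$ such that an admissible $c$-edge-connected layout has a regular design in each of the following cases:
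\begin{enumerate}
\item[i.] $c\ge C(\log N)^3$;
\item[ii.] $\delta\ge(\log N)^{20}$ and $c\ge C(\log N/\log\delta)^3$;
\item[iii.] $c\ge C(\log N/\log\delta)^4$.
\end{enumerate}
\end{theorem}

K\"onig's theorem needs no connectivity, and $3$-edge-connectivity rules out tied plots. One might therefore expect some fixed connectivity to suffice. It does not, and the ratio $\log N/\log\delta$ also appears in the lower bound.

\begin{theorem}\label{thm:lower}
Let $\Gamma=[q]^k$. Let $t\equiv1\pmod q$ be positive, let $d\ge2t$ be a power of $q$, and suppose that $k>4t^2\log d$. Then there is an admissible, simple, $t$-edge-connected layout with $q^k$ plots and all degrees equal to $d$ which has no regular design.
\end{theorem}

The hypothesis on $k$ says that $t<\frac12\sqrt{\log N/(\log q\log\delta)}$. So for $q^k$ factorials the last two theorems give a dichotomy. If all blocks have size at least $N^{\varepsilon}$, then a connectivity depending only on $q$ and $\varepsilon$ suffices. If the lower bound on block sizes is only $N^{o(1)}$, then no fixed connectivity suffices. We leave open the best exponent in Theorem \ref{thm:sparse}(iii), which lies between $1/2$ and $4$. Our results do not cover the small or very narrow rectangles of Theorem \ref{thm:RC}.

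In the language of \cite{RC1}, the $k$ positions of a regular design on a simple layout are mutually orthogonal frequency rectangles with a prescribed set of empty cells. When $\lambda=1$, reading each vector as an integer in mixed radix also gives a magic arrangement of $0,\dots,N-1$ on the prescribed cells, in which all rows and columns have the same mean.

In Section 2 we split a layout into a well-connected core and a small set of remaining plots. In Section 3 we show that a suitable labelling of the remaining plots extends to a design. The argument reserves pairs of treatments in advance, in the spirit of the absorbing method \cite{RRS}. Section 4 supplies the required labellings, and the main results are proved in Sections 5 and 6. The use of factors modulo $Q$ to decompose highly connected graphs follows Thomassen \cite{Tho}. A trade between degree and connectivity occurs, for path decompositions, in \cite{BHLT}.

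\section{Cuts and factors}

We regard $\Gamma$ as the group $\prod_j\mathbb Z_{q_j}$. The vector $\one=(1,\dots,1)$ has order $Q$, and we call the cosets of $\langle\one\rangle$ \emph{orbits}. Orbits are balanced, as are translates of balanced multi-sets. The size of a balanced multi-set is a multiple of $Q$. Unions of multi-sets always add multiplicities. A graph is \emph{divisible} if all its degrees are multiples of $Q$.

For a vertex set $U$, an edge set $F$ and a real function $g$ on $F$, define
\begin{equation}\label{eq:cut}
\Delta_U(g,F)=\sum_{\text{columns }w\in U}\ \sum_{e\in F\text{ at }w}g(e)-\sum_{\text{rows }v\in U}\ \sum_{e\in F\text{ at }v}g(e)=\sum_{e\in F\cap\partial U}\pm g(e).
\end{equation}
Here the sign is $+$ if the column of $e$ is in $U$, and $-$ if its row is. Let $\chi_{j,a}(x)$ equal $1-1/q_j$ if $x_j=a$, and $-1/q_j$ otherwise. A multi-set is balanced exactly when every $\chi_{j,a}$ sums to zero on it. So $\Delta_U(\chi_{j,a}\circ f,E(G))=0$ for every balanced labelling $f$. Taking $\partial U=\{e,e'\}$ gives the following.

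\begin{lemma}\label{lem:tied}
In a balanced labelling, tied plots have the same label.
\end{lemma}

We use the inequalities of Chernoff, Hoeffding and Azuma (see \cite{AS}), and the following known results. Multiple edges are allowed throughout.

\begin{theorem}\label{thm:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \cite{Kon,dW} A bipartite graph whose degrees are multiples of $q$ has a \emph{balanced $q$-colouring}: an edge-colouring in which all $q$ colours occur equally often at each vertex.
\item[(b)] (Total unimodularity; see \cite{Sch}.) If a function from the edges of a bipartite graph to $[0,1]$ has an integer sum at every vertex, then it is a convex combination of $\{0,1\}$-valued functions with the same vertex sums.
\item[(c)] \cite{Gal} Let $b$ be an integer function with total zero on the vertices of a digraph. Suppose that at least $b(S)=\sum_{w\in S}b(w)$ arcs leave each vertex set $S$. Then some set of arcs has outdegree minus indegree equal to $b$ at every vertex.
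\item[(d)] \cite{NW1,Tut} A $2s$-edge-connected graph has $s$ edge-disjoint spanning trees.
\item[(e)] \cite{Tho,LTWZ} Let $h$ be an integer function on the vertices of a $(3Q-2)$-edge-connected bipartite graph, whose sums over the two sides are congruent modulo $Q$. Then some spanning subgraph has degrees congruent to $h$ modulo $Q$.
\item[(f)] \cite{NW2} Let $c\ge2$ be even. In a $c$-edge-connected graph, write each degree as a sum of one or more integers, each at least $c$. Then each vertex can be split into vertices with these degrees, which share out its edges, so that the new graph is $c$-edge-connected.
\item[(g)] \cite{KS} For each integer $s\ge1$, a $\kappa$-edge-connected graph on $n$ vertices has at most $n^{2s}$ cuts of size at most $s\kappa$.
\end{enumerate}
\end{theorem}

In the rest of this section and in the next, $G$ is admissible and $N$ is sufficiently large in terms of $Q$. Put
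\[
L=\log N,\qquad \rho=\frac1{32Q^5L},\qquad \eta=\frac\rho8,
\]
and let $\kappa$ be an integer with $3000L/\rho^2\le\kappa\le L^5$. Note that $k\le2L$, and that $G$ has at most $2N/\delta\le N$ vertices.

A \emph{core} is a subgraph $K$ of $G$, without isolated vertices, such that
\begin{enumerate}
\item[(K1)] each component of $K$ is $\kappa$-edge-connected;
\item[(K2)] each row $v$ of $K$ has at most $\deg_G(v)/(16Q)$ edges outside $K$.
\end{enumerate}
We write $B=E(G)\setminus E(K)$. By Theorem \ref{thm:tools}(g),
\begin{equation}\label{eq:union}
\sum_U N^{-10|\partial_KU|/\kappa}\le N\sum_{s\ge1}2N^{2(s+1)-10s}\le4N^{-5},
\end{equation}
where $U$ runs over the non-empty proper subsets of the vertex sets of components of $K$.

\begin{lemma}\label{lem:core}
There is a core with $|B|\le32Q\kappa N/\delta$. If $G$ is simple and $\delta\ge N^{1/2-\gamma}$, there is a core with $|B|\le N^{3\gamma}$.
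\end{lemma}

\begin{proof}
Starting from $G$, apply the following operations for as long as possible:
\begin{enumerate}
\item[(1)] delete a non-empty cut with fewer than $\kappa$ edges;
\item[(2)] delete the remaining edges at a row which has lost more than the fraction $1/(16Q)$ of its edges, but not all of them.
\end{enumerate}
The surviving edges form a core. Operation (1) increases the number of components, so it deletes at most $2\kappa N/\delta$ edges in all. At each row, the total number of edges lost is at most $16Q$ times the number lost through (1). This proves the first claim.

For the second, let $s=\lfloor4N/\delta^2\rfloor+1$. Then $s\kappa\le N^{3\gamma}\le\delta/(16Q)$, so (2) is never available during the first $s$ operations. If $s$ operations were performed, there would be more than $s$ components. Each would be simple with minimum degree at least $\delta/2$, and so would have at least $\delta^2/4$ edges. This is impossible, so $|B|\le s\kappa$.
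\end{proof}

The edges of $B$ need not form a divisible graph. We repair this with a small part of the core, using the cut sampling argument of Karger \cite{Kar}.

\begin{lemma}\label{lem:thin}
For every core $K$ there is a set $J\subseteq E(K)$ such that the graph $H=(V(G),B\cup J)$ is divisible and, for every vertex set $U$,
\begin{enumerate}
\item[(J1)] $|J\cap\partial_KU|\le\eta|\partial_KU|$;
\item[(J2)] if $|\partial_HU|<\eta\kappa/10$, then $\partial_HU=\partial_GU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each edge of $K$ into $J_0$ independently with probability $\eta/2$. A cut of size $m$ in a component of $K$ contains between $\eta m/4$ and $\eta m$ edges of $J_0$, except with probability at most $2e^{-\eta m/16}\le2N^{-10m/\kappa}$. By \eqref{eq:union}, we can fix $J_0$ so that this holds for all such cuts. Every subset of $J_0$ then satisfies (J1).

By Theorem \ref{thm:tools}(d), $J_0$ contains at least $\eta\kappa/10+3Q$ edge-disjoint spanning trees of each component. Set aside $3Q$ of them in each component, and let $J_1$ be the rest of $J_0$. The function $\deg_K-\deg_{J_1}$ has equal sums on the two sides of each component. So Theorem \ref{thm:tools}(e) gives a subset $F$ of the edges set aside with $\deg_F\equiv\deg_K-\deg_{J_1}\pmod Q$. Let $J=J_1\cup F$. Then $\deg_H\equiv\deg_G\equiv0\pmod Q$.

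Finally, if $|\partial_HU|<\eta\kappa/10$, then $U$ splits no component of $K$, because of the trees in $J_1$. This gives (J2).
\end{proof}

\section{Switching constructions}

In this section we extend a labelling of $B$ to a regular design. We give each row a balanced multi-set of treatments, arrange them at random, and then correct the columns by exchanges within rows. Let $K$, $B$, $J$ and $H$ be as above.

\begin{theorem}\label{thm:complete}
Let $\psi$ be a balanced labelling of $H$. Suppose that there are balanced multi-sets $R_v$, one for each row $v$ of $G$, and further balanced multi-sets, called \emph{spares}, such that:
\begin{enumerate}
\item[(R1)] $R_v$ contains the multi-set of labels of the edges of $B$ at $v$. It equals this multi-set if $v$ is not in $K$, and has size at most $\deg_G(v)/4$ if $v$ is in $K$;
\item[(R2)] each spare has size at most $\delta/4$;
\item[(R3)] the union of all the $R_v$ and the spares is a union of orbits, is contained in $\lambda\times\Gamma$, and has size at most $N/(4Q^2)$.
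\end{enumerate}
Then $G$ has a regular design.
\end{theorem}

\begin{proof}
We treat repeated elements of a multi-set as distinguishable.

\textbf{Step I:} Filling the rows.

Remove the $R_v$ and the spares from $\lambda\times\Gamma$, and give $R_v$ to row $v$. A \emph{type} is a pair $(j,a)$ with $j\in[k]$ and $1\le a<q_j$. There are at most $2LQ$ types. Let $u_j$ be the $j$th unit vector. A \emph{$(j,a)$-pair} is a pair $\{x,x+au_j\}$ with $x_j=0$. Every coset of $\langle\one,u_j\rangle$ is a union of orbits, has at most $Q^2$ elements, and contains a $(j,a)$-pair.

For each row $v$ of $K$ and each type $(j,a)$, give $v$ a further $\lceil\rho\deg_G(v)\rceil\le2\rho\deg_G(v)$ unused cosets of $\langle\one,u_j\rangle$. Mark one $(j,a)$-pair in each of them. In this way $v$ receives at most
\[
2LQ\cdot2\rho\deg_G(v)\cdot Q^2=\deg_G(v)/(8Q^2)
\]
further elements. An unused coset is always available, since $\lambda\times\Gamma$ splits into at least $N/Q^2$ cosets of $\langle\one,u_j\rangle$ and at most $3N/(8Q^2)$ elements are ever removed.

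Next give out the spares one at a time. By (R1) and (R3), the rows of $K$ have at least $15N/16$ plots in all, while at most $3N/32$ elements have been given out. So some row $v$ of $K$ has fewer than $\frac34\deg_G(v)$ elements, and it has room for the next spare.

What remains of $\lambda\times\Gamma$ is a union of orbits, and each row lacks a multiple of $Q$ elements. Distribute these orbits so that every row $v$ has a balanced multi-set of size $\deg_G(v)$.

Now define a labelling $f$. On $B$ let $f=\psi$, using elements of the $R_v$. Independently for each row of $K$, place its other elements on its edges in $K$ by a uniformly random bijection. Then $f$ uses $\lambda\times\Gamma$ and is balanced at every row. It is also balanced at every column outside $K$, where it agrees with $\psi$.

\textbf{Step II:} Bounding the errors in the columns.

Fix a type $(j,a)$ and write $\chi=\chi_{j,a}$. For a column $w$ let $b(w)=\sum_{e\text{ at }w}\chi(f(e))$. This is an integer, namely the surplus of level $a$ of factor $j$ in column $w$. Form a digraph on the columns of $K$ with one arc for each marked $(j,a)$-pair $\{x,x+au_j\}$. The arc goes from the column containing $x+au_j$ to the column containing $x$.

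Let $S$ be a set of columns in a component $K'$ of $K$. Let $U$ consist of $S$ and those rows of $K'$ which send more than half of their edges in $K$ to $S$. Put $m=|\partial_KU|$. Since $f$ is balanced at the rows and $\psi$ is balanced on $H$,
\begin{equation}\label{eq:b}
b(S)=\Delta_U(\chi\circ f,E(G))=\Delta_U(\chi\circ f,E(K))-\Delta_U(\chi\circ\psi,J).
\end{equation}
If $S$ contains every column of $K'$, then $m=0$, and so $b(S)=0$ by \eqref{eq:cut}.

Suppose instead that $S$ is a non-empty proper subset of the columns of $K'$, so that $m\ge\kappa$. By (J1), the last term of \eqref{eq:b} has absolute value at most $\eta m$. If $e$ is an edge of $K$ in row $v$, then
\[
\mathbb E\,\chi(f(e))=\frac{-1}{\deg_K(v)}\sum_{e'\in B\text{ at }v}\chi(\psi(e'))=\frac1{\deg_K(v)}\sum_{e'\in J\text{ at }v}\chi(\psi(e')).
\]
This has absolute value at most $\eta$, by (J1) applied to $\{v\}$. Hence $\mathbb E\,b(S)\le2\eta m=\rho m/4$.

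Suppose that a row $v$ of $K'$ has $d$ edges in $K$, of which $s$ go to $S$. It contributes $m_v=\min(s,d-s)$ edges to $\partial_KU$. It has at least $\rho d$ marked $(j,a)$-pairs, and each gives an arc leaving $S$ with probability
\[
\frac{s(d-s)}{d(d-1)}\ge\frac{m_v}{2d}.
\]
Let $Y$ be the number of arcs leaving $S$, minus $b(S)$. Then $\mathbb EY\ge\rho m/2-\rho m/4=\rho m/4$.

The elements placed on the $m$ edges of $\partial_KU$ determine which elements of each row lie in the columns of $S$, and so they determine $Y$. Exchanging two elements within a row changes the number of arcs leaving $S$ by at most $2$, and changes $b(S)$ by at most $1$. Exposing these $m$ edges one at a time therefore gives a martingale with differences at most $3$. By Azuma's inequality,
\[
\Pr(Y<0)\le\exp\left(-\frac{(\rho m/4)^2}{18m}\right)=e^{-\rho^2m/288}\le N^{-10m/\kappa}.
\]
Distinct sets $S$ give distinct sets $U$, and there are at most $N$ types. By \eqref{eq:union}, we can fix $f$ so that $Y\ge0$ for every type, every component and every $S$.

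\textbf{Step III:} Switching.

For each type and each component, Theorem \ref{thm:tools}(c) gives a set of arcs with outdegree minus indegree equal to $b$. For each of these arcs, exchange the two members of the corresponding marked pair. The marked pairs are disjoint, so all the exchanges can be made at once.

An exchange of type $(j,a)$ moves one occurrence of level $a$ of factor $j$ along its arc, and one occurrence of level $0$ in the opposite direction. It affects no other level counts. Thus every non-zero level of every factor now has the correct frequency in every column, and hence so does level $0$. The contents of the rows are unchanged, so we have a regular design.
\end{proof}

\begin{corollary}\label{cor:complete}
Let $|B|\le N/(4Q^3)$, and let $\psi$ be a balanced labelling of $H$ in which each orbit contains the labels of at most $\lambda$ edges of $B$. Suppose that the labels at each row outside $K$ split into balanced multi-sets of size at most $\delta/4$. Then $G$ has a regular design.
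\end{corollary}

\begin{proof}
For a row $v$ of $K$, let $R_v$ contain one copy of the orbit of $\psi(e)$ for each $e\in B$ at $v$. By (K2), $|R_v|\le\deg_G(v)/16$. For any other row $v$, let $R_v$ be its multi-set of labels, and take as spares the translates of its balanced parts by $i\one$, for $1\le i<Q$. Altogether we have used one orbit for each edge of $B$, so Theorem \ref{thm:complete} applies.
\end{proof}

\section{Colouring constructions}

A balanced labelling consists of a balanced $q_j$-colouring for each position $j$. In this section we choose these colourings so as to distinguish the edges of $B$ from one another. The first construction needs no connectivity. It uses Tutte's idea of lifting a flow modulo $3$ to an integer flow.

\begin{lemma}\label{lem:pair}
Let $H$ be a divisible bipartite graph and let $q\ge2$ divide $Q$. There is a random balanced $q$-colouring of $H$ in which any two distinct edges that are not tied in $H$ receive different colours with probability at least $1/(3q)$.
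\end{lemma}

\begin{proof}
Choose $y:E(H)\to\{0,1,2\}$ uniformly among the functions whose vertex sums are all divisible by $3$. Theorem \ref{thm:tools}(b), applied to $y/3$, gives a $\{0,1\}$-valued function $y'$ which has the same vertex sums as $y/3$ and vanishes wherever $y$ does. Then $z=y-3y'$ has vertex sums zero, and $|z|\le2$.

The function $p=(2+z)/(2q)$ takes values in $[0,1]$ and has sum $\deg_H(v)/q$ at each vertex $v$. By Theorem \ref{thm:tools}(b) again, there is a random subgraph $F$ with these degrees which contains each edge $e$ with probability $p(e)$. Give $F$ colour $0$, and give the other edges a balanced colouring with the other $q-1$ colours. If $y(e)\ne y(e')$, then exactly one of $e,e'$ lies in $F$ with probability at least $|p(e)-p(e')|\ge1/(2q)$.

The possible $y$ form a vector space over $\mathbb F_3$. So $y(e)\ne y(e')$ with probability $2/3$, unless the linear form $y(e)-y(e')$ is a combination of the vertex sums. It remains to show that $e$ and $e'$ are tied in this last case. There is then a function $\pi:V(H)\to\mathbb F_3$ for which $\pi(\text{row})-\pi(\text{column})$ is $1$ on $e$, is $-1$ on $e'$ and is $0$ on all other edges. We may assume that $\pi=0$ at the row of $e$. Put $U=\pi^{-1}(0)$, so that $e\in\partial U\subseteq\{e,e'\}$.

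By \eqref{eq:cut} with $g=1$, a divisible graph has no cut of size one. Thus $\partial U=\{e,e'\}$. If the row of $e'$ were in $U$, then $e$ would be the only edge leaving $\pi^{-1}(-1)$, which is again impossible. So the column of $e'$ is in $U$, and $e,e'$ are tied.
\end{proof}

Repeated use of Lemma \ref{lem:pair} distinguishes a number of edges which is a small power of $P$. With more connectivity we can bring this power close to $1$. The following observation lets us control most of the edges.

\begin{lemma}\label{lem:extend}
Let $H$ be a divisible bipartite graph, and let $T$ be a union of at least $3Qm$ edge-disjoint spanning trees of $H$. Every map $E(H)\setminus T\to[m]$ extends to a map $E(H)\to[m]$ in which the edges with each value form a divisible graph.
\end{lemma}

\begin{proof}
Reserve $3Q$ trees for each $i\ne0$. By Theorem \ref{thm:tools}(e), some of their edges can be added to the edges with value $i$ to form a divisible graph. Give all remaining edges of $T$ the value $0$. This class is divisible because $H$ and the other classes are.
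\end{proof}

\begin{theorem}\label{thm:separate}
Let $\alpha\ge3$ be an integer, and let $H$ be a divisible, $12Q^2\alpha^3$-edge-connected bipartite graph. If $B\subseteq E(H)$ satisfies $\alpha^3Q^8|B|<P^{1-3/\alpha}$, then $H$ has a balanced labelling in which the labels of the edges of $B$ lie in distinct orbits.
\end{theorem}

\begin{proof}
We may assume that $B$ is non-empty. Let $m=2Q\alpha^2$. By Theorem \ref{thm:tools}(d), $H$ has disjoint edge sets $T_1,\dots,T_\alpha$, each a union of $3Qm$ edge-disjoint spanning trees.

Call the product of the $q_j$ over a set of positions its \emph{order}. Since $P>\alpha^3Q^8$, we can greedily choose disjoint sets of positions $I_1,I_2,I_3$, each of order at least $\alpha Q$ and less than $\alpha Q^2$. Let $I_0$ be the set of remaining positions and $P_0$ its order. Then $P_0>P/(\alpha^3Q^6)$, so
\begin{equation}\label{eq:room}
Q^2|B|<P_0^{1-3/\alpha}.
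\end{equation}
Split $I_0$ into parts numbered $1,\dots,\alpha$, possibly empty, by adding each position in turn to a part of least current order. Each part has order at most $QP_0^{1/\alpha}$. Let $h(j)$ be the number of the part containing $j$.

\textbf{Step I:} The positions in $I_0$.

Independently for each $j\in I_0$, proceed as follows. Give the edges outside $T_{h(j)}$ independent uniform values in $[m]$, and extend by Lemma \ref{lem:extend}. Fix a balanced $q_j$-colouring of each of the $m$ classes. Then, for each class, add an independent uniform element of $\mathbb Z_{q_j}$ to all its colours. This gives a balanced $q_j$-colouring of $H$, which we use in position $j$.

Let $Z$ be a set of $\alpha$ edges, and prescribe a colour for each. Put $Z'=Z\setminus T_{h(j)}$, and let $D$ be the number of classes meeting $Z'$. Given the classes, the prescribed colours occur with probability at most $q_j^{-D}$. Expose the values on $Z'$ one at a time. Whatever has happened before, each repeats an earlier value with probability at most $\alpha/m$. Hence
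\[
\mathbb E\,q_j^{-D}\le q_j^{-|Z'|}\left(1+\frac{Q\alpha}m\right)^\alpha\le q_j^{-|Z'|}e^{1/2}\le q_j^{1-\alpha+|Z\cap T_{h(j)}|}.
\]
Each edge lies in at most one $T_h$. So the probability that $Z$ receives prescribed vectors on all of $I_0$ is at most
\[
P_0^{1-\alpha}\bigl(QP_0^{1/\alpha}\bigr)^\alpha=Q^\alpha P_0^{2-\alpha}.
\]

Call two edges of $B$ \emph{equivalent} if their vectors on $I_0$ differ by a multiple of $\one$. There are at most $P_0Q^\alpha$ ways to prescribe vectors which make $\alpha$ given edges equivalent. By \eqref{eq:room}, the expected number of sets of $\alpha$ equivalent edges is at most
\[
|B|^\alpha\cdot P_0Q^\alpha\cdot Q^\alpha P_0^{2-\alpha}=\bigl(Q^2|B|P_0^{3/\alpha-1}\bigr)^\alpha<1.
\]
Fix an outcome with no such set. There is then a map $\phi:E(H)\to[\alpha]$ which takes different values on any two distinct equivalent edges.

\textbf{Step II:} The positions in $I_1$, $I_2$ and $I_3$.

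Let $h\in\{1,2,3\}$. Since $I_h$ has order at least $\alpha Q$, there are vectors $s_0,\dots,s_{\alpha-1}$ on $I_h$, no two of which differ by a multiple of $\one$. Extend the restriction of $\phi$ to $E(H)\setminus T_h$ by Lemma \ref{lem:extend}, and take a balanced $Q$-colouring of each class. To an edge in class $i$ with colour $r$, give the vector $s_i+r\one$ on $I_h$. This is balanced in each position of $I_h$.

Inequivalent edges of $B$ already have labels in distinct orbits. Two distinct equivalent edges both avoid $T_h$ for some $h\in\{1,2,3\}$. Their vectors on $I_h$ then do not differ by a multiple of $\one$, so their labels also lie in distinct orbits.
\end{proof}

\section{The dense case}

In this section we prove Theorem \ref{thm:dense} and its corollary.

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Necessity follows from Lemma \ref{lem:tied}. For sufficiency, let $\kappa=\lfloor L^5\rfloor$. Take a core with $|B|\le N^{3\gamma}$ from Lemma \ref{lem:core}, and take $H$ from Lemma \ref{lem:thin}. Since $|B|<\delta$, every row is in $K$.

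\textbf{Case I:} When $\lambda\ge|B|$.

By Theorem \ref{thm:tools}(a), $H$ has a balanced labelling. Any such labelling satisfies the hypotheses of Corollary \ref{cor:complete}.

\textbf{Case II:} When $\lambda<|B|$.

Here $Q^k\ge P>N^{1/2}$, so $k\ge L/(2\log Q)$. Apply Lemma \ref{lem:pair} independently in each position to obtain a balanced labelling $\psi$ of $H$. Two distinct edges which are not tied in $H$ have the same label with probability at most
\[
e^{-k/(3Q)}\le N^{-1/(6Q\log Q)}<N^{-6\gamma}\le|B|^{-2}.
\]
So we can fix $\psi$ such that any two edges of $B$ with the same label are tied in $H$. By (J2) they are tied in $G$. Thus each label occurs on at most $\lambda$ edges of $B$.

Let $\mathcal O$ be the set of orbits containing labels of edges of $B$. We claim that there are balanced sets $W_O$ of size $4Q$, for $O\in\mathcal O$, such that $W_O$ meets $O$ and all $4Q|\mathcal O|$ of their elements lie in distinct orbits.

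Fix an element $x_O$ of each $O$, and choose the sets in turn. To form $W_O$, list $4Q$ vectors beginning with $x_O$. Independently in each position, choose their entries uniformly among the balanced sequences with the given first term. Conditional on any one other vector in the list, each new vector takes any specified value with probability at most
\[
\prod_j\frac{4Q/q_j}{4Q-2}\le\left(\frac23\right)^k\le N^{-1/(5\log Q)}\le N^{-16\gamma}.
\]
Each new vector must avoid the orbits in $\mathcal O$, the orbits meeting earlier sets, and the orbits of the other vectors in its list. These number at most $4Q|B|$. So the probability of failure is at most $16Q^3|B|N^{-16\gamma}<1$, which proves the claim.

The balanced sets $W_O+i\one$, for $O\in\mathcal O$ and $i\in[Q]$, are pairwise disjoint, and their union is a union of orbits. Take $\lambda$ copies of each. These have at most $4Q^2N^{6\gamma}\le N/(4Q^2)$ elements in all. Each edge of $B$ can be given its own copy of the set containing its label. Let $R_v$ be the union of the copies given to the edges at row $v$, and let the other copies be the spares. By (K2), $|R_v|\le\deg_G(v)/4$. Also $4Q\le\delta/4$, so Theorem \ref{thm:complete} applies.
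\end{proof}

\begin{example}\label{ex:ring}
Let $\ell\ge2$ and $d\ge2t$. Take $\ell$ disjoint copies of $K_{d,d}$, where copy $i\in\mathbb Z_\ell$ has rows $v_{i,s}$ and columns $w_{i,s}$ for $s\in[d]$. For each $i$ and each $s\in[t]$, replace the edge $v_{i,s}w_{i,s}$ by $v_{i,s}w_{i+1,s}$. Call the resulting layout $G(\ell,d,t)$, and let $M_i$ be the set of $t$ new edges from copy $i$ to copy $i+1$.

This layout is simple, has $\ell d^2$ plots, and has all degrees equal to $d$. A cut which splits a copy has at least $d-t$ edges, and any other cut contains some $M_i$. So the layout is $t$-edge-connected. When $t=1$, the $\ell$ new edges are pairwise tied.
\end{example}

\begin{proof}[Proof of Corollary \ref{cor:half}]
By Theorem \ref{thm:dense}, it suffices to show that no cut has size two. Suppose that $|\partial U|=2$. Passing to the complement if necessary, assume that $U$ contains at most $n/2$ rows. Each column in $U$ then has an edge leaving $U$, so $U$ contains at most two columns. If $U$ contains a row, then more than $n/2-2$ edges leave $U$ from that row. Otherwise, more than $n/2$ edges leave $U$ from a column. Both are impossible for large $n$.

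For the last statement, take $G(2,2^s,1)$ and $\Gamma=[2]^{2s+1}$. This layout is admissible with $\lambda=1$, fills half of each row and column, and has two tied plots.
\end{proof}

\section{The sparse case}

We begin with non-existence. A long ring of small cuts forces too many treatments to resemble one fixed treatment.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell=q^k/d^2$. The hypothesis on $k$ implies that $\ell$ is an integer greater than $1$. The layout $G(\ell,d,t)$ of Example \ref{ex:ring} is admissible with $\lambda=1$. Suppose that it has a regular design.

Apply \eqref{eq:cut} with $U$ the vertex set of copy $i+1$. It shows that each level of each factor occurs as often on $M_i$ as on $M_{i+1}$. Hence for each $j$ there is a level $a_j$ which occurs in position $j$ at least
\[
\left\lceil\frac tq\right\rceil=\frac{t+q-1}q\ge\frac tq+\frac12
\]
times on every $M_i$. By averaging, each $M_i$ has a plot whose label agrees with $(a_0,\dots,a_{k-1})$ in at least $k/q+k/(2t)$ positions. These $\ell$ labels are distinct. By Hoeffding's inequality, at most $q^ke^{-k/(2t^2)}$ vectors have this many agreements. Therefore $d^{-2}\le e^{-k/(2t^2)}$, that is, $k\le4t^2\log d$. This is a contradiction.
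\end{proof}

It remains to prove existence for highly connected layouts.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Since $N\ge\delta\ge c$, taking $C$ large makes both $N$ and $\delta$ large in terms of $Q$.

\textbf{Case I:} When $c\ge CL^3$.

Let $\kappa=\lceil3000L/\rho^2\rceil$, which is at most $c$ for large $C$. Then $G$ is itself a core and $B$ is empty. Corollary \ref{cor:complete} applies to any balanced labelling of $H$.

\textbf{Case II:} When $\delta\ge L^{20}$ and $c\ge C(L/\log\delta)^3$.

Let $\kappa=\lfloor L^5\rfloor\le\delta^{1/4}$. Lemma \ref{lem:core} gives a core with $|B|\le N\delta^{-2/3}$. Take $H$ from Lemma \ref{lem:thin}, and put
\[
\alpha=\lceil12L/\log\delta\rceil,\qquad c_1=12Q^2\alpha^3.
\]
Then $12\le\alpha\le13L/\log\delta\le L$. For large $C$ we have $c_1\le c$ and $c_1<\eta\kappa/10$, since $\eta\kappa$ has order $L^4$. By (J2), $H$ is $c_1$-edge-connected.

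The number $c_1$ is even and divisible by $Q$. By Theorem \ref{thm:tools}(f), we can split each row outside $K$ into vertices whose degrees are multiples of $Q$ between $c_1$ and $2c_1$, so that the resulting graph $H'$ is $c_1$-edge-connected. It is still bipartite and divisible.

Form $\Gamma'$ from $\Gamma$ by adding as many factors with $q_0$ levels as possible, subject to $P'=|\Gamma'|\le N$. This leaves $Q$ unchanged, and $P'>N/Q$. Since $N^{3/\alpha}\le\delta^{1/4}$ and $\alpha^3\le\delta^{3/20}$,
\[
\alpha^3Q^8|B|\le Q^8N\delta^{3/20-2/3}<\frac N{Q\delta^{1/4}}\le(P')^{1-3/\alpha}.
\]
By Theorem \ref{thm:separate}, $H'$ has a balanced labelling by $\Gamma'$ in which the edges of $B$ have labels in distinct orbits. Deleting the added positions gives a balanced labelling $\psi$ of $H$ by $\Gamma$.

Each orbit of $\Gamma$ is the image of exactly $P'/P\le\lambda$ orbits of $\Gamma'$, so it contains the labels of at most $\lambda$ edges of $B$. The vertices of $H'$ split the labels at each row outside $K$ into balanced multi-sets of size at most $2c_1\le\delta/4$. Finally, $|B|\le N/(4Q^3)$. Thus Corollary \ref{cor:complete} applies.

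\textbf{Case III:} When $c\ge C(L/\log\delta)^4$.

If $\delta\ge L^{20}$, then Case II applies. Otherwise $c\ge CL^4/(20\log L)^4\ge CL^3$, since $N$ is large, and Case I applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{AHL} B. Alspach, K. Heinrich and G. Liu, Orthogonal factorizations of graphs, in \emph{Contemporary Design Theory}, Wiley, 1992, 13--40.

\bibitem{BHLT} J. Bensmail, A. Harutyunyan, T.-N. Le and S. Thomass\'e, Edge-partitioning a graph into paths: beyond the Bar\'at--Thomassen conjecture, \emph{Combinatorica} 39 (2019), 239--263.

\bibitem{Dat} A. Datta, S. Jaggi, E. Varghese and C. Varghese, Generalized confounded row-column designs, \emph{Comm. Statist. Theory Methods} 46 (2017), 6213--6221.

\bibitem{Gal} D. Gale, A theorem on flows in networks, \emph{Pacific J. Math.} 7 (1957), 1073--1082.

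\bibitem{God} J. D. Godolphin, Construction of row-column factorial designs, \emph{J. R. Stat. Soc. Ser. B} 81 (2019), 335--360.

\bibitem{Kar} D. R. Karger, Random sampling in cut, flow, and network design problems, \emph{Math. Oper. Res.} 24 (1999), 383--413.

\bibitem{KS} D. R. Karger and C. Stein, A new approach to the minimum cut problem, \emph{J. ACM} 43 (1996), 601--640.

\bibitem{Kon} D. K\"onig, \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre, \emph{Math. Ann.} 77 (1916), 453--465.

\bibitem{LTWZ} L. M. Lov\'asz, C. Thomassen, Y. Wu and C.-Q. Zhang, Nowhere-zero 3-flows and modulo $k$-orientations, \emph{J. Combin. Theory Ser. B} 103 (2013), 587--598.

\bibitem{NW1} C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, \emph{J. London Math. Soc.} 36 (1961), 445--450.

\bibitem{NW2} C. St. J. A. Nash-Williams, Connected detachments of graphs and generalized Euler trails, \emph{J. London Math. Soc.} (2) 31 (1985), 17--29.

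\bibitem{RC1} F. Rahim and N. J. Cavenagh, Row-column factorial designs with multiple levels, arXiv:2101.05939.

\bibitem{RC2} F. Rahim and N. J. Cavenagh, Row-column factorial designs with strength at least 2, arXiv:2207.02397.

\bibitem{RRS} V. R\"odl, A. Ruci\'nski and E. Szemer\'edi, A Dirac-type theorem for 3-uniform hypergraphs, \emph{Combin. Probab. Comput.} 15 (2006), 229--251.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{SB} F. P. Stewart and R. A. Bradley, Some universally optimal row-column designs with empty nodes, \emph{Biometrika} 78 (1991), 337--348.

\bibitem{Tho} C. Thomassen, Graph factors modulo $k$, \emph{J. Combin. Theory Ser. B} 106 (2014), 174--177.

\bibitem{Tut} W. T. Tutte, On the problem of decomposing a graph into $n$ connected factors, \emph{J. London Math. Soc.} 36 (1961), 221--230.

\bibitem{dW} D. de Werra, Balanced schedules, \emph{INFOR} 9 (1971), 230--237.

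\bibitem{ZPS} Y. Zhang, J. Pan and L. Shi, Construction of 2fi-optimal row-column designs, arXiv:2308.00546.

\end{thebibliography}
\end{document}
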